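# Gadgets cannot reduce the finite-domain QCSP to its idempotent case, unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

The template of a finite-domain constraint satisfaction problem (CSP) may be assumed to have all constants: one passes to its core and names the elements. No such passage is known for the quantified problem (QCSP), for which Madelaine and Martin proposed the Q-core as a counterpart of the core. We construct a 132-element template $\mathcal A$ such that QCSP$(\mathcal A)$ is in P, whereas QCSP$(\mathcal B)$ is coNP-hard for every finite template $\mathcal B$ with all constants to which $\mathcal A$ has a gadget reduction. In particular, naming the elements of any finite template equivalent to $\mathcal A$, whether a Q-core or not, gives a coNP-hard problem. If one-way functions exist, such a target also lies outside P for every polynomial-time reduction that replaces universal variables by tuples of fixed length and stays correct when these variables are identified. The question for unrestricted polynomial-time reductions remains open.

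## 1 Introduction

There are three standard ways to transfer a quantified constraint satisfaction problem from one finite template to another:

1. pass to an *equivalent* template, one that satisfies the same sentences;
2. *interpret* the first template in the second by positive Horn formulae; and,
3. more generally, replace every variable and every atom by a fixed *gadget*.

We ask whether these can always lead, without raising the complexity, to a template *with constants*, that is, one in which every singleton is a relation.

For the CSP they can [5]. The polymorphisms of a template with constants are idempotent, and both proofs of the CSP dichotomy [4, 14] start from this simplification.

For the QCSP, Chen [6] asked whether such a passage exists, and confined his conjectures to templates with constants. Madelaine and Martin [11] introduced the *Q-core*, a minimal equivalent substructure, and showed that it simplifies several classifications. The role of idempotency is taken up again in [7]. The difficulty has persisted. The three-element classification of Zhuk and Martin [16] assumes constants, which Zhuk [15] attributes to the lack of such a passage. His own dichotomy between $\Pi_2^{\mathrm P}$ and Pspace-complete carries extra parameters throughout in order to do without them.

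It is known that naming the elements of a given template can raise the complexity [6, Example 4]. That example, however, has a two-element Q-core whose elements may be named harmlessly. We show that in general no choice of representative helps, even if the domain and signature may change.

**Main Theorem.** *There is a 132-element template $\mathcal A$ with the following properties.*

1. *QCSP$(\mathcal A)$ is in P.*
2. *If $\mathcal A$ has a gadget reduction to a finite template $\mathcal B$ with constants, then QCSP$(\mathcal B)$ is coNP-hard.*
3. *Assume that one-way functions exist. If $\mathcal A$ has a substitutive reduction to a finite template $\mathcal B$ with constants, then QCSP$(\mathcal B)$ is not in P.*

A substitutive reduction may perform any polynomial-time computation, provided that it replaces universal variables by tuples of fixed length and stays correct when they are identified. Some restriction on the reductions is needed, since all non-trivial problems in P are polynomial-time equivalent. Thus we answer Chen's question negatively, unless P = NP, for the constructions listed above. We do not answer it for arbitrary polynomial-time reductions.

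Over $\mathcal A$, the universal player looks for a collision in a function with few values. If he has many variables, a collision exists by the pigeonhole principle, and otherwise one can try all his plays. Constants allow us to demand a collision of a prescribed kind, which is hard to find. Another template can avoid this hardness only by giving him a spare value with which to reach some other collision. That value has a name too, so we can demand more, and a finite template eventually runs out of values.

Instance size also plays a part in the tractability of the exceptional templates of [16]. The form of our statement recalls the theorem that the tractable promise problem 1-in-3 versus not-all-equal cannot be pp-constructed from a tractable finite CSP template, unless P = NP [2]. Our proofs use neither result.

The paper is arranged as follows. Section 2 recalls the case of CSP and defines the reductions. Section 3 presents $\mathcal A$ and proves part 1. Section 4 builds the instances used for part 2 in Section 5 and for part 3 in Section 6. Section 7 returns to Q-cores.

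## 2 From CSP to QCSP

A *template* is a finite structure over a finite relational signature, with at least two elements. A *positive Horn* (pH) formula is built from atoms with $\exists$, $\forall$ and $\wedge$. It is *primitive positive* (pp) if $\forall$ does not occur. QCSP$(\mathcal B)$ asks whether a prenex pH-sentence holds in $\mathcal B$, and we view this as a game between Universal (he) and Existential (she). Equalities can be propagated out in polynomial time, so we use them freely.

A formula $\varphi(X)$ is *valid* if $\forall X\,\varphi$ holds. We write $\mathcal B^*$ for the expansion of $\mathcal B$ by all singletons. Over a template with constants, we may substitute elements for variables.

A *core* is a structure whose endomorphisms are all automorphisms. If $\mathcal B$ is a core, then QCSP$(\mathcal B^*)$ reduces to QCSP$(\mathcal B)$ exactly as for the CSP. One adds an outermost existential variable for each element and asserts the positive facts of $\mathcal B$ about these variables. They then enumerate $\mathcal B$ up to an automorphism and can stand for the constants. For the CSP, every template is moreover equivalent to a core. This is the step for which the QCSP needs a substitute.

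The following definition extends the gadget replacements of CSP theory (see [10]) to quantified sentences.

**Definition 1 (gadget reduction).** A *gadget* from $\mathcal A$ to $\mathcal B$ consists of an integer $k\ge1$ and fixed pH-formulae $\delta$, $\gamma$ and $R'$ over $\mathcal B$, one $R'$ for each relation $R$ of $\mathcal A$. It translates sentences as follows, where bold letters are $k$-tuples.

- $\exists v\,\cdots$ becomes $\exists\mathbf v\,(\delta(\mathbf v)\wedge\cdots)$.
- $\forall v\,\cdots$ becomes $\forall\mathbf u\,\exists\mathbf v\,(\gamma(\mathbf u,\mathbf v)\wedge\cdots)$, with $\mathbf u$ fresh.
- $R(v_1,\dots,v_r)$ becomes $R'(\mathbf v_1,\dots,\mathbf v_r)$.

The formula $R'$ may depend on which arguments of the atom are universal. All the formulae may also mention a fixed list of *parameters*. These are bound by a fixed outermost quantifier prefix and may be constrained by a fixed pH-formula. The gadget is a *gadget reduction* if a sentence holds in $\mathcal A$ exactly when its translation holds in $\mathcal B$.

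We will use correctness only on equality-free $\forall^*\exists^*$-sentences.

**Definition 2 (substitutive reduction).** A *substitutive reduction* from $\mathcal A$ to $\mathcal B$ consists of an integer $k\ge1$ and a polynomial-time map from pp-formulae $\varphi(x_1,\dots,x_n)$ over $\mathcal A$ to pH-formulae $\varphi'(\mathbf x_1,\dots,\mathbf x_n)$ over $\mathcal B$. We require, for every map $\pi$ from $\{1,\dots,n\}$ to itself, that
$$\varphi(x_{\pi(1)},\dots,x_{\pi(n)})\text{ is valid in }\mathcal A\iff\varphi'(\mathbf x_{\pi(1)},\dots,\mathbf x_{\pi(n)})\text{ is valid in }\mathcal B .$$

## 3 A tractable template

Let $U:=\{0,1\}^2$ and $F:=U\cup\{\mathsf{wait},\mathsf{done},\mathsf{apart}\}$. The domain of $\mathcal A$ is the disjoint union of $U$ and the power set of $F$, so it has $4+128=132$ elements. We identify an assignment $X\to U$ with a pair $(y,y')$ of Boolean assignments to $X$.

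There are five relations. In each of them $S$, $T$ and $W$ must be subsets of $F$, while $u$ may be any element.

- $\mathrm{In}(u,S)$: if $u\in U$ then $u\in S$; and if $u\in\{(0,1),(1,0)\}$ then $\mathsf{apart}\in S$.
- $\mathrm{Nand}(S,T,W)$: $\mathsf{apart}$ lies in all or none of $S,T,W$; and if $(a,a')\in S$ and $(b,b')\in T$ then $(\neg(a\wedge b),\neg(a'\wedge b'))\in W$.
- $\mathrm{Start}(S)$: $\mathsf{wait}\in S$.
- $\mathrm{Step}(S,T,W)$: $\mathsf{apart}$ lies in all or none of $S,T,W$; and
  - if $\mathsf{wait}\in S$ and $(0,0)\in T$ then $\mathsf{wait}\in W$;
  - if $\mathsf{wait}\in S$ and $(1,1)\in T$ then $\mathsf{done}\in W$;
  - if $\mathsf{done}\in S$ and $T\cap U\neq\emptyset$ then $\mathsf{done}\in W$.
- $\mathrm{Stop}(S)$: if $\mathsf{apart}\in S$ then $\mathsf{wait}\notin S$ and $\mathsf{done}\notin S$.

The first two relations evaluate a circuit on $y$ and $y'$ simultaneously, and $\mathsf{apart}$ records that $y\ne y'$. The other three scan a list of gates and compare the first gate that is true on $y$ with the first that is true on $y'$.

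**Theorem 1 (tractability).** *QCSP$(\mathcal A)$ is in P.*

*Proof.* If a universal variable occurs anywhere other than as the first argument of In, Universal wins by giving it a value in $U$. Assume that this does not happen.

We may then restrict Universal to $U$, because a set in the first position of In imposes a weaker condition than any element of $U$. For the same reason we may restrict Existential to sets, and delete the In-atoms whose first argument is existential.

Join two existential variables if they occur in a common atom. Every atom belongs to one connected component, and different components share only universal variables. So the sentence holds if, and only if, its restriction to each component holds. Consider a component with $n$ atoms, in which $d$ universal variables occur.

*Case I: $2^d\le n+1$.* Universal has at most $(n+1)^2$ plays. Take a propositional variable for each existential variable, each assignment to the universal variables preceding it, and each member of $F$. For a given play, each atom becomes a set of Horn clauses. The existence of a winning strategy is therefore a Horn satisfiability problem of polynomial size.

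*Case II: $2^d>n+1$.* Compute the least sets of *defined* and of *reached* variables that obey the following rules.

- The second argument of an In-atom is defined.
- The third argument of a Nand-atom is defined if the first two are.
- The argument of a Start-atom is reached.
- The third argument of a Step-atom is reached if the first is reached and the second is defined.

We claim that the component is false exactly when the argument of some Stop-atom is reached.

Suppose that none is. Existential ignores Universal's moves. She puts $\mathsf{apart}$ in every variable, all of $U$ in the defined variables, $\mathsf{wait}$ and $\mathsf{done}$ in the reached variables, and nothing else. This satisfies every atom.

Suppose instead that there are atoms
$$\mathrm{Start}(c_0),\ \mathrm{Step}(c_0,g_1,c_1),\ \dots,\ \mathrm{Step}(c_{r-1},g_r,c_r),\ \mathrm{Stop}(c_r)$$
with every $g_i$ defined. A shortest such sequence has $r\le n$. For each defined variable, keep the atom that first made it defined. These atoms form a circuit, so each defined $g$ computes a function $g(y)$ of $y\in\{0,1\}^d$.

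Let $\mathrm{first}(y)$ be the least $i$ with $g_i(y)=1$, or $r+1$ if there is none. Since $2^d>r+1$, there are $y\neq y'$ with $\mathrm{first}(y)=\mathrm{first}(y')$. Universal plays $(y,y')$.

Suppose that all atoms were satisfied. By induction, every defined $g$ contains $(g(y),g(y'))$. Hence $c_i$ contains $\mathsf{wait}$ for $i<\mathrm{first}(y)$ and $\mathsf{done}$ for $i\geq\mathrm{first}(y)$. Since $y\neq y'$, some variable of the component contains $\mathsf{apart}$, and by connectivity all of them do. This contradicts $\mathrm{Stop}(c_r)$. ∎

We need only instances of a special form. A *circuit* $H$ over a set $X$ of variables consists of binary NAND gates and of input gates labelled by variables. Several input gates may have the same label. Let $\Delta_H$ be the conjunction of $\mathrm{In}(x,g)$ for each input gate $g$ labelled $x$, and of $\mathrm{Nand}(g_1,g_2,g)$ for each gate $g$ with inputs $g_1,g_2$.

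To *compare* a list of $r\geq1$ gates, add NAND circuits $m_1,\dots,m_{2^r}$ for the minterms of these gates, and add the atoms
$$\mathrm{Start}(c_0)\wedge\bigwedge_{i=1}^{2^r}\mathrm{Step}(c_{i-1},m_i,c_i)\wedge\mathrm{Stop}(c_{2^r})$$
with new variables $c_i$. A *collision formula* $\varphi(X)$ is obtained from $\Delta_H$ by comparing one or more lists and quantifying everything outside $X$ existentially. Identifying free variables of a collision formula gives another collision formula.

**Lemma 1 (collisions).** *If a collision formula is not valid in $\mathcal A$, then it is false under some assignment $(y,y')$ into $U$. If it is false under $(y,y')$, then $y\ne y'$ and some compared list takes the same values on $y$ and $y'$. The converse of the last statement holds whenever $y$ and $y'$ differ at an input gate that feeds into that list.*

*Proof.* The first statement holds because free variables occur only as first arguments of In.

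For the second, give each gate $g$ the value $\{(g(y),g(y'))\}$. Put $\mathsf{wait}$ or $\mathsf{done}$ in a variable $c_i$ only when Start and Step force it. Add $\mathsf{apart}$ everywhere if $y\neq y'$. Only a Stop-atom can fail, and it cannot when $y=y'$. If a list takes different values on $y$ and $y'$, then the first minterm that is true on one of them is false on the other. From that point on no $c_i$ contains $\mathsf{wait}$ or $\mathsf{done}$, so the Stop-atom of this list holds.

The converse follows as in Case II above. ∎

## 4 Switches

**Example 1.** Given a Boolean circuit $\psi$, compare the list $(z,o)$, where
$$o=(x\oplus z)\wedge\neg\psi(w_1\oplus z,\dots,w_m\oplus z).\tag{1}$$
Fix $z=(0,0)$ and $x=(0,1)$. Then Universal can falsify the formula by a choice of the $w_a$ exactly when $\psi$ is satisfiable. So QCSP$(\mathcal A^*)$ is coNP-hard. Without constants he wins easily, by letting $y$ and $y'$ differ only at some $w_a$ and taking $x=z$.

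Another template might keep such an easy win available after $x$ and $z$ have been fixed. To deal with this, we attach further circuits of the form (1) to each $w_a$.

Fix an integer $L$ and a variable $z$. For $j=L,\dots,1$, a *switch of rank $j$ at a variable $x$* is a circuit with output gates $o_j,\dots,o_L$. It is specified by

- a one-output circuit $\psi$ with $m\ge1$ arguments;
- variables $w_1,\dots,w_m$, not necessarily distinct; and,
- for each $a\le m$ and each rank $i>j$, a switch of rank $i$ at $w_a$. These are its *children*.

The output $o_j$ is given by (1). For $l>j$, the output $o_l$ is the disjunction of the outputs $o_l$ of the children of rank at most $l$. Each switch has its own input gates, so it meets a surrounding circuit only in its output gates.

A switch is *closed* by a satisfying assignment $s$ of $\psi$ if its children are closed, and $w_a$ is $x$ when $s_a=1$ and is $z$ when $s_a=0$. **All outputs of a closed switch are identically zero.** Indeed, (1) vanishes when $x=z$. When $x\ne z$, the arguments of $\psi$ are exactly $s$, so it vanishes again. The other outputs vanish by induction.

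A *network* consists of one switch of each rank at a variable $x_0$, together with output gates $h_1,\dots,h_L$. The gate $h_l$ is the disjunction of the outputs $o_l$ of these switches. Thus $h_l$ is the disjunction of (1) over all switches of rank $l$, however deeply nested. We say that $x_0$ *owns* the $L$ outermost switches.

A network has *stage* $0$ if all its switches are closed. Its variables are then $x_0$ and $z$. A network of stage $j$ is obtained from one of stage $j-1$ as follows.

1. Choose a variable $x_j\ne z$.
2. Replace the switch of rank $j$ that $x_j$ owns by an *open* one. In an open switch, $w_1,\dots,w_m$ are new and distinct, and each $w_a$ owns the children at $w_a$. We take these children to be closed.

The variable $x_j$ is $x_0$ or was introduced by a switch of rank below $j$. So it does own a switch of rank $j$, and that switch was still closed.

A *colouring* $t$ maps the variables of a network to a set $V$. It *blocks* an open switch if there is no $f:V\to\{0,1\}$ for which the string $\bigl(f(t(w_a))\oplus f(t(z))\bigr)_{a\le m}$ satisfies $\psi$. A *$t$-collision* is a pair $y\neq y'$ of Boolean assignments that are constant on colour classes and agree on $z,h_1,\dots,h_L$.

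**Lemma 2 (fresh colour).** *Let $t$ be a colouring of a network of stage $j$ that blocks all its open switches. If there is a $t$-collision, then some variable has a colour different from $t(z),t(x_1),\dots,t(x_j)$.*

*Proof.* Let $(y,y')$ be the $t$-collision. For each $i\le j$, exactly one switch of rank $i$ is open, and it is blocked. So $h_i=x_i\oplus z$ on both $y$ and $y'$. Hence $y$ and $y'$ agree on $z,x_1,\dots,x_j$ and on their colour classes. They differ on some variable, which must have another colour. ∎

## 5 The case of gadget reductions

**Theorem 2 (hardness for gadgets).** *If $\mathcal A$ has a gadget reduction to a finite template $\mathcal B$ with constants, then QCSP$(\mathcal B)$ is coNP-hard under polynomial-time many-one reductions.*

The proof occupies this section. Fix such a reduction and suppose, for a contradiction, that QCSP$(\mathcal B)$ is not coNP-hard.

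### 5.1 Simplifying the gadget

We first remove the parameters. For a $\forall^*\exists^*$-sentence $\theta$, let $S(\theta)$ be the set of parameter values that satisfy its translation with the parameter prefix removed. For sentences on disjoint variables, $S(\theta_1\wedge\theta_2)=S(\theta_1)\cap S(\theta_2)$. So among the sets $S(\theta)$ with $\theta$ true there is a least one, $S_0$.

Conversely, if $S_0\subseteq S(\theta)$ then the translation of $\theta$ is true, because quantifiers are monotone. Hence $\theta$ is true if, and only if, $S_0\subseteq S(\theta)$. Run one copy of the gadget for each member of $S_0$, side by side on disjoint tuples, with constants in place of the parameters. This gives a gadget without parameters that is correct on $\forall^*\exists^*$-sentences. We work with it from now on.

For a pp-formula $\varphi(X)$, let $\varphi'$ be its translation, with the free variables regarded as universal when choosing the formulae $R'$. The translation commutes with conjunction and with identification of free variables.

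Let $V:=B^k$, which we regard as the set of Universal's moves $\mathbf u$ and call *colours*. Put $L:=|V|$. Call $G\subseteq B^k$ *sound* if $\mathcal B\models\varphi'(\eta)$ for every pp-formula $\varphi(X)$ valid in $\mathcal A$ and every $\eta:X\to G$.

**Lemma 3.** *There is a sound set $G$, pH-definable in $\mathcal B$, such that $G_c:=\{\mathbf v\in G:\gamma(c,\mathbf v)\}$ is non-empty for every colour $c$.*

*Proof.* The translations of valid formulae in $r$ given variables define finitely many relations, and these are closed under intersection. Let $\theta_r$ be a valid formula whose translation defines the least one. Renaming and identifying variables preserves validity. Therefore $\{\mathbf v_1,\dots,\mathbf v_r\}$ is sound if, and only if, $\theta_r'(\mathbf v_1,\dots,\mathbf v_r)$ holds.

The universal closure of $\theta_L$ has a true translation. Let Universal play each colour once in it. Existential's answers form a sound set that contains an answer to every colour. Extend it to a maximal sound set $G=\{\mathbf v_1,\dots,\mathbf v_r\}$. By maximality, $\theta'_{r+1}(\mathbf v_1,\dots,\mathbf v_r,\mathbf v)$ defines $G$. ∎

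For a circuit $H$ we define a formula $\Delta^\sharp_H$ over $\mathcal B$. It has a tuple $\mathbf u_x$ for the colour of each variable $x$ and a tuple $\mathbf g$ for each gate $g$. Its conjuncts are $\delta(\mathbf g)$ for every gate, the translations of the Nand-atoms, and
$$\exists\mathbf v\,\bigl(\gamma(\mathbf u_x,\mathbf v)\wedge\mathbf v\in G\wedge\mathrm{In}'(\mathbf v,\mathbf g)\bigr)\tag{2}$$
for each input gate $g$ labelled $x$. Each input gate has its own witness $\mathbf v$. Consequently, giving two variables the same colour has the same effect on $\Delta^\sharp_H$ as identifying them.

### 5.2 Choosing the closed switches

We choose circuits $\psi_j$ with satisfying assignments $s_j$, for $j=L,\dots,1$. In the networks of this section, every closed switch of rank $j$ will use $(\psi_j,s_j)$.

Suppose that the pairs of rank above $j$ have been chosen. Each circuit $\psi$ then determines an open switch of rank $j$ with closed children, of size linear in that of $\psi$. Take its formula $\Delta^\sharp$ and quantify all gates but the outputs existentially. Call the result
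$$\sigma_\psi(\mathbf u_x,\mathbf u_z,\bar{\mathbf u},\bar{\mathbf o}),$$
where $\bar{\mathbf u}$ lists the colours of the $w_a$ and $\bar{\mathbf o}$ lists the outputs.

If $s$ satisfies $\psi$, closing the switch by $s$ replaces each tuple of $\bar{\mathbf u}$ by $\mathbf u_x$ or $\mathbf u_z$. The relation on $(\mathbf u_x,\mathbf u_z,\bar{\mathbf o})$ so defined is the *type* of $(\psi,s)$. Its arity is fixed, so there are finitely many types.

A *test* of rank $j$ consists of colours $a,b$ and a pH-formula $\kappa(\bar{\mathbf o})$ over $\mathcal B$. It *accepts* $\psi$ if
$$\mathcal B\models\forall\bar{\mathbf u}\,\exists\bar{\mathbf o}\,\bigl(\sigma_\psi(a,b,\bar{\mathbf u},\bar{\mathbf o})\wedge\kappa(\bar{\mathbf o})\bigr).\tag{3}$$
It is *fair* if it accepts every unsatisfiable circuit. It *catches* $(\psi,s)$ if no $\bar{\mathbf o}$ satisfying $\kappa$ has $(a,b,\bar{\mathbf o})$ in the type of $(\psi,s)$. Catching depends only on the type, and a test that catches $(\psi,s)$ does not accept $\psi$.

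Suppose that every pair $(\psi,s)$ were caught by a fair test. Then finitely many fair tests, one per type, would catch them all. A circuit would be unsatisfiable exactly when all these tests accept it. The conjunction of the corresponding sentences (3) can be written in polynomial time, so QCSP$(\mathcal B)$ would be coNP-hard.

We may therefore choose **$(\psi_j,s_j)$ to be caught by no fair test of rank $j$.** These choices determine a network $N_0$ of stage $0$.

### 5.3 A first refutation

Given a pH-formula $\kappa_0(\mathbf h_1,\dots,\mathbf h_L)$, say that a colouring $t$ *refutes* a network $N$ if $\Delta_N^\sharp\wedge\kappa_0$ is unsatisfiable in $\mathcal B$ once each $\mathbf u_x$ is set to $t(x)$.

**Lemma 4.** *There are $\kappa_0$ and a colouring $t_0$ of $\{x_0,z\}$ such that*

1. *$t_0$ refutes $N_0$; and,*
2. *whenever an extension $t$ of $t_0$ refutes a network $N$, there is a $t$-collision for $N$.*

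*Proof.* Take disjoint sets $P$ and $Q$ of $|V||G|$ new variables each. A *placement* $\lambda$ sends each input gate of $N_0$ labelled $x_0$ to a member of $P$, and each one labelled $z$ to a member of $Q$. Let $N_0^\lambda$ be a copy of $N_0$ relabelled by $\lambda$.

Form a circuit from all the copies $N_0^\lambda$, gates computing $p\oplus p'$ for all $p,p'\in P$, and an input gate for each $q\in Q$. Compare the single list that consists of the outputs of all the copies, all the $p\oplus p'$ and all the $q$. Call the resulting collision formula $\varphi(P,Q)$.

The list vanishes on the zero assignment. It also vanishes on the assignment that is $1$ on $P$ and $0$ on $Q$. By Lemma 1, $\forall P\,\forall Q\,\varphi$ is false in $\mathcal A$, so its translation is false in $\mathcal B$.

In that translation, let Existential answer the successive occurrences of each colour $c$ by cycling through $G_c$, doing so separately for $P$ and for $Q$. Some play defeats this strategy. Her answers in that play give $\eta:P\cup Q\to G$ with $\varphi'(\eta)$ false. Some colour $a$ was played at least $|G|$ times on $P$, and some colour $b$ at least $|G|$ times on $Q$. Hence
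$$G_a\subseteq\eta(P),\qquad G_b\subseteq\eta(Q).\tag{4}$$
Put $t_0(x_0):=a$ and $t_0(z):=b$.

Let $\varphi_\lambda(P,Q,h_1,\dots,h_L)$ be obtained from $\varphi$ by deleting the copy $N_0^\lambda$ and leaving its output gates as free variables. Define
$$\kappa_0:=\bigwedge_\lambda\varphi_\lambda'(\eta,\mathbf h_1,\dots,\mathbf h_L),$$
where the $h_l$ are still regarded as existential in the translation.

*Part 1.* Suppose that $\Delta^\sharp_{N_0}\wedge\kappa_0$ is satisfiable under $t_0$. By (4), the witnesses in (2) are given by $\eta\circ\lambda$ for some placement $\lambda$. The values of the gates, together with the conjunct $\varphi'_\lambda$, then show that $\varphi'(\eta)$ holds. This is a contradiction.

*Part 2.* Let $X$ be the set of variables of $N$. Let $\chi(X,P,Q)$ be $\Delta_N\wedge\bigwedge_\lambda\varphi_\lambda$ with all gates quantified existentially. This is a collision formula with one list for each $\lambda$. Each list includes $h_1,\dots,h_L$ and gates computing all the $p\oplus p'$ and all the $q$.

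Choose $\mathbf r_c\in G_c$ for every colour $c$, and extend $\eta$ to $X$ by $\eta(x):=\mathbf r_{t(x)}$. Since $t$ refutes $N$, the formula $\chi'(\eta)$ is false. As $G$ is sound, identifying the variables of $\chi$ that have the same image under $\eta$ gives a formula that is not valid in $\mathcal A$.

Lemma 1 now gives distinct assignments $y,y'$ to $X\cup P\cup Q$ that are constant on the fibres of $\eta$. They agree on all the $h_l$, all the $p\oplus p'$ and all the $q$. By (4), $z$ shares a fibre with some $q$, so they agree on $z$.

It remains to see that they differ on $X$. Otherwise they agree on $x_0$, which by (4) shares a fibre with some $p$. They would then agree on all of $P$, and hence everywhere. So their restrictions to $X$ form a $t$-collision. ∎

### 5.4 Running out of colours

We construct networks $N_j$ of stage $j$ and colourings $t_j$ extending $t_0$ such that

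- $t_j$ refutes $N_j$;
- the circuit of every open switch of $N_j$ is unsatisfiable; and,
- $z,x_1,\dots,x_j$ have distinct colours.

Lemma 4 gives the case $j=0$. Suppose that we have $N_j$ and $t_j$, with $j<L$. The open switches are blocked, and by Lemma 4 there is a $t_j$-collision. So Lemma 2 provides a variable $x_{j+1}$ with a fresh colour.

Consider the closed switch of rank $j+1$ that $x_{j+1}$ owns, with outputs $\bar{\mathbf o}$. Delete its conjuncts from $\Delta^\sharp_{N_j}\wedge\kappa_0$, substitute the colours $t_j$, and quantify all remaining gates other than $\bar{\mathbf o}$ existentially. Since $\mathcal B$ has constants, the result is a pH-formula $\kappa(\bar{\mathbf o})$.

Because $t_j$ refutes $N_j$, the test $(t_j(x_{j+1}),t_j(z),\kappa)$ catches $(\psi_{j+1},s_{j+1})$. It is therefore not fair. So there are an unsatisfiable circuit $\psi$ and colours $\bar{\mathbf u}$ that witness the failure of (3). Replace the closed switch by the open switch for $\psi$, and give its new variables these colours. This defines $N_{j+1}$ and $t_{j+1}$.

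At stage $L$ we have $L+1$ distinct colours, although $|V|=L$. This contradiction proves Theorem 2. ∎

## 6 The case of substitutive reductions

A substitutive reduction need not be local, so switches no longer have finitely many types. We will instead close them by assignments that are hard to find.

We use the following theorem of Rompel [13], which builds on Naor and Yung [12] (see also [8, Section 6.4.3]). If one-way functions exist, then so do *universal one-way hash functions*. That is, from $1^n$ one can sample in polynomial time a key $K$ for a polynomial-time function $\mathrm{hash}_K:\{0,1\}^*\to\{0,1\}^\ell$, where $\ell=\ell(n)$ is polynomially bounded, with the following property. A probabilistic polynomial-time algorithm that first announces $s$ and then receives $K$ finds $s'\ne s$ with $\mathrm{hash}_K(s')=\mathrm{hash}_K(s)$ only with negligible probability. By padding, we may take $\ell\ge n$.

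The counting step at the end of the next proof is borrowed from leakage-resilient cryptography [1, 9].

**Theorem 3 (hardness for substitutive reductions).** *Assume that one-way functions exist. If $\mathcal A$ has a substitutive reduction to a finite template $\mathcal B$ with constants, then QCSP$(\mathcal B)$ is not in P.*

*Proof.* Suppose that QCSP$(\mathcal B)$ is in P. Put $V:=B^k$ and $L:=|V|$, and let
$$m_0:=2,\qquad m_j:=2\ell+L\,(m_0+\dots+m_{j-1})\quad(1\le j\le L).$$

Consider the network in which every switch is open and each switch of rank $j$ has $m_j$ variables. It has polynomially many switches. For each switch $e$, of rank $j$ say, choose $s_e\in\{0,1\}^{m_j}$ uniformly and independently. Given a key $K$, let the circuit $\psi_e(w)$ test whether $\mathrm{hash}_K(w)$ equals the string $\mathrm{hash}_K(s_e)$.

Let $\varphi$ be the collision formula that compares $(z,h_1,\dots,h_L)$, and let $\varphi'$ be its image under the reduction. Closing switches by the strings $s_e$ only identifies variables of $\varphi$. So a colouring of a partly closed network induces an assignment to the free tuples of $\varphi'$. Call the colouring *refuting* if this assignment falsifies $\varphi'$. Definition 2 and Lemma 1 give two facts.

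- The fully closed network has a refuting colouring, since changing $x_0$ gives a collision.
- Every refuting colouring $t$ admits a $t$-collision. To see this, identify the variables of equal colour.

We run the following procedure. Find a refuting colouring at stage $0$. At stage $j-1$, with all open switches blocked, Lemma 2 gives a variable $x_j$ with a fresh colour. Open the switch $e$ of rank $j$ that $x_j$ owns, keeping its children closed.

The current colouring has a refuting extension to the new variables, namely the one prescribed by $s_e$. Compute the lexicographically first refuting extension. This takes polynomial time, since asking whether a partial colouring has no refuting extension is an instance of QCSP$(\mathcal B)$. If the extension blocks $e$, continue.

The colours of $z,x_1,x_2,\dots$ are distinct, so at some stage the switch $e$ just opened is not blocked. By trying all $f:V\to\{0,1\}$ we then obtain a string $s'$ with $\mathrm{hash}_K(s')=\mathrm{hash}_K(s_e)$.

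We claim that $s'\neq s_e$ with probability $1-o(1)$. Fix a switch $e$ of rank $j$, the key, and the strings of all other switches. If the procedure stops at $e$, its output is determined by

- the value $\mathrm{hash}_K(s_e)$, for which there are at most $2^\ell$ possibilities;
- the switches opened earlier, for which there are polynomially many;
- the colouring at stage $j-1$, for which there are at most $L^{m_0+\dots+m_{j-1}}\le2^{m_j-2\ell}$; and,
- the map $f$, for which there are $2^L$.

Indeed, the search for the first refuting extension makes no other use of $s_e$. So the output lies in a set of at most $\mathrm{poly}(n)\,2^{m_j-\ell}$ strings that does not depend on $s_e$. The string $s_e$ belongs to this set with probability at most $\mathrm{poly}(n)\,2^{-\ell}$. A union bound over $e$ proves the claim.

An attacker can now choose all the strings, announce $s_e$ for a uniformly random switch $e$, receive $K$ and run the procedure. It finds a second preimage of the announced string with probability at least $1/\mathrm{poly}(n)$, which is a contradiction. ∎

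## 7 The limits of Q-cores

**Corollary 1.** *Let $\mathcal C$ be any finite template equivalent to $\mathcal A$, for instance a Q-core of $\mathcal A$ or an equivalent template of least size. Then QCSP$(\mathcal C)$ is in P and QCSP$(\mathcal C^*)$ is coNP-hard.*

*Proof.* The problems QCSP$(\mathcal C)$ and QCSP$(\mathcal A)$ coincide, and the identity translation is a gadget reduction from $\mathcal A$ to $\mathcal C^*$. ∎

A template $\mathcal D$ *pH-interprets* $\mathcal C$ if there is a surjection $D^k\to C$ under which the preimages of equality and of the relations of $\mathcal C$ are pH-definable in $\mathcal D$. This includes the case where the domains coincide and every surjective polymorphism of $\mathcal D$ preserves the relations of $\mathcal C$ [3].

**Corollary 2.** *Let $\mathcal A=\mathcal C_0,\mathcal C_1,\dots,\mathcal C_r$ be finite templates, each of which is equivalent to, or pH-interprets, its predecessor. If $\mathcal C_r$ has constants or is a core, then QCSP$(\mathcal C_r)$ is coNP-hard.*

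*Proof.* Each step gives a gadget reduction that replaces each variable by a tuple under the same quantifier, and such reductions compose. By Theorem 2, QCSP$(\mathcal C_r^*)$ is coNP-hard. In both cases it reduces to QCSP$(\mathcal C_r)$, by Section 2. ∎

## 8 Conclusion

Unless P = NP, no redefinition of the Q-core as a finite template can give it the property that makes the core so useful, namely that its elements may always be named at no cost. The same holds for every construction that is justified by a gadget reduction in the sense of Definition 1. A classification of the tractable QCSPs with constants would therefore not yield all tractable QCSPs by these reductions.

Three questions remain. The first is Chen's question for arbitrary polynomial-time reductions, where a counterexample would have to lie outside P. The second is whether the border with Pspace behaves better than the border with P: does every template whose QCSP is in $\Pi_2^{\mathrm P}$ have a gadget reduction to a finite template with constants whose QCSP is in $\Pi_2^{\mathrm P}$? The third is the least domain size at which our phenomenon occurs, since we made no attempt to reduce the number 132.
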